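# The price of finite look-ahead in smooth and jerk-limited time-optimal velocity planning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under speed and acceleration bounds, the optimal velocity at a point of a given path depends only on the speed limits within one braking distance. We show that this locality is lost once the acceleration rate is bounded, and we determine the cost. We treat two continuous models with constant bounds: the convex model of Cabassi, Consolini and Locatelli, which bounds the second derivative of the squared speed, and the nonconvex model which bounds the tangential jerk. Let the speed limit range between two fixed, distinct positive constants. In both models, the best worst-case ratio between the travel time of a planner that sees a distance $H$ ahead and the minimum time is $1+\Theta(H^{-2})$ as $H\to\infty$. The lower bound also holds for randomized planners. The upper bound is attained by solving convex problems on overlapping windows, even in the jerk model. In the convex model it needs no uniform lower bound on the speed limit, and the same order $H^{-2}$ is the exact worst-case error of a local search that changes slopes on one interval of length $H$ at a time.

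KEYWORDS: Velocity Planning, Jerk Constraints, Look-Ahead, Bound Tightening, Local Search.

## 1 Introduction

A vehicle or a machine tool that plans its velocity in real time sees only part of the path ahead. If only speed and acceleration are bounded, this costs nothing. The optimal profile results from a forward and a backward pass of bound tightening [5], and a speed limit has no effect beyond one braking distance (see [17] for a receding-horizon implementation).

In practice the acceleration must also vary gradually. Cabassi, Consolini and Locatelli [1] model this by a two-sided bound on the second derivative of the squared speed. The lower bound is compatible with bound tightening, but the upper bound is not. They handle the latter by placing parabolas at critical points of the speed limit and adjusting their slopes by a local search. A bound on the physical jerk makes the problem nonconvex as well. That problem has been approached by numerical integration [15], sequential methods [4], a convex relaxation [3], and an interior-point method with optimality certificates [2]. These works take the whole path as given. Long paths are processed in windows in [7], where the observed loss is negligible.

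This leaves a basic question: how far ahead must a smooth planner look? General results in online optimization suggest two possible answers. Combining overlapping horizons of length $H$ gives a relative loss $O(1/H)$ in various settings [11, 12]. The loss is exponentially small in $H$ for smooth strongly convex costs [10], and exponential decay also holds under uniform regularity conditions on the constraints [13, 14], although it can fail without them [13]. We are not aware of an earlier worst-case bound for either velocity planning model.

We prove that the answer lies strictly between these two. For constant acceleration and rate bounds, and speed limits in a fixed positive range, the best possible loss is of order $H^{-2}$ in both models. Thus no finite look-ahead is exact, and relative accuracy $\varepsilon$ requires a look-ahead of order $\varepsilon^{-1/2}$, which is also sufficient.

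The obstruction is a row of equally spaced slowdowns between which the vehicle just reaches its top speed. The optimal profile can slide along such a row almost for free, but only as a whole. A small change in a distant speed limit then decides whether it should slide.

Section 2 states the problem and the main theorems. Section 3 proves the lower bound. Section 4 gives the planner for the convex model, which builds on the parabolas of [1]. Section 5 determines the error of local search with bounded neighborhoods in that model. Section 6 gives the planner for the jerk model.

## 2 Description of the problem and of the results

Fix $A,J,W>0$. Let $\varphi(w)=w^{-1/2}$, with $\varphi(w)=+\infty$ for $w\le0$. An *instance* consists of a length $S>0$ and a limit $u:[0,S]\to(0,W]$ on the squared speed, with $\inf u>0$. Let $\bar u=u$ on $(0,S)$ and $\bar u(0)=\bar u(S)=0$. The squared speed $w$, as a function of arc length, has an absolutely continuous derivative. The problem is

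$$\min\ T(w)=\int_0^S\varphi(w)\,ds \tag{1}$$

subject to

$$0\le w\le\bar u,\qquad |w'|\le A,\qquad |w''|\le J\gamma(w)\ \text{ a.e.} \tag{2}$$

We denote the infimum by $T^*$ and consider two choices of $\gamma$:

- the *smooth model* $\gamma\equiv1$, which is problem (10) of [1];
- the *jerk model* $\gamma=\varphi$, in which the tangential jerk $w''\sqrt w/2$ is bounded by $J/2$ in absolute value.

An *$\omega$-instance*, for $0<\omega<W$, is one with $u\ge\omega$. In the setting of [1] this amounts to a bound on the curvature of the path.

**Definition 2.1** *A planner with look-ahead $H$ assigns a feasible profile to each instance of a given class, subject to the following rule. If two instances are longer than $x+H$ and their limits agree on $[0,x+H]$, then their profiles agree on $[0,x]$. A randomized planner is a random choice of such a planner. The loss is the supremum of $\mathbb E\,T(w)/T^*-1$ over the class.*

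If the last constraint in (2) is dropped and Lipschitz profiles are allowed, the optimum is $\inf_p\{\bar u(p)+A|s-p|\}$. Look-ahead $W/A$ then gives zero loss. Our results describe what happens when the constraint is present.

**Theorem 2.1** *In either model there are $c,H_0>0$, depending on $A,J,\omega,W$, such that every randomized planner with look-ahead $H\ge H_0$ has loss at least $c/H^2$ on the $\omega$-instances with continuous limit.*

*In the smooth model, let $W_0=\min\{W,A^2/J\}$. If $\omega\le W_0/2$, then $c$ and $H_0$ can be taken to be absolute multiples of $W_0/J$ and $\sqrt{W_0/J}$, respectively.*

**Theorem 2.2** *Let $L=W/A+\sqrt{W/J}$. There is an absolute constant $C$ such that, in the smooth model and for $H\ge CL$, Algorithm 1 has look-ahead $H$ and loss at most $CW/(JH^2)$ on the class of all instances.*

**Theorem 2.3** *In the jerk model there are $C,H_0$, depending on $A,J,\omega,W$, such that for $H\ge H_0$ some planner with look-ahead $H$ has loss at most $C/H^2$ on the $\omega$-instances. The window problems that it solves are convex.*

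For $A^2\ge JW$, the two bounds for the smooth model differ by an absolute factor.

We close this section with two tools. Fix a smooth $\psi_1:[0,\infty)\to[0,1]$ with $\psi_1(0)=0$, $\psi_1'(0)>0$, $\psi_1>0$ on $(0,\infty)$, and $\psi_1=1$ on $[1,\infty)$. For $S\ge2$ put $\psi(s)=\psi_1(s)\psi_1(S-s)$. Next, fix $\kappa\in(0,1]$ with $\kappa W\le A/2$ and $\kappa(2A+W)\le J\gamma(W)/2$. We call a function $\eta\ge0$ of class $C^2$ *slow* if $|\eta'|,|\eta''|\le\kappa\eta$. Nonnegative combinations of translates of $\operatorname{sech}(\kappa s)$ are slow.

**Lemma 2.1** *Let $\eta$ be slow and let $\Gamma(s)\ge\gamma(W)$. Suppose that*

$$0\le y\le(1+\eta)W,\qquad |y'|\le(1+\eta/2)A,\qquad |y''|\le(1+\eta/2)J\Gamma .$$

*Then $z=y/(1+\eta)$ satisfies $|z'|\le A$ and $|z''|\le J\Gamma$.*

*Proof.* We have $0\le z\le W$. Apply the two conditions on $\kappa$, in turn, to $(1+\eta)z'=y'-\eta'z$ and to $(1+\eta)z''=y''-2\eta'z'-\eta''z$. □

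In what follows $c$ and $C$ are positive constants that may change from line to line. They are absolute in Section 4 and in Theorem 5.1(i). Elsewhere they depend only on $A,J,\omega,W$.

## 3 No finite look-ahead is optimal

### 3.1 A periodic profile and its multipliers

A *hump* of length $l$ is the symmetric profile on $[0,l]$ which starts and ends at height $\omega$ with zero slope and consists of three arcs $w''=\pm J\gamma(w)$, with signs $+,-,+$. Let $M(l)$ be its maximum.

- In the smooth model the switches are at $l/4$ and $3l/4$, and $M(l)=\omega+Jl^2/16$.
- In the jerk model the arcs last for times $t,2t,t$. Then $l=4t\sqrt\omega+Jt^3$ and $M=(\sqrt\omega+Jt^2/2)^2$.

In both cases $M$ and the travel time are smooth functions of $l>0$, and $M'>0$. As $l\to0$, the maximum tends to $\omega$ and the slopes tend to zero.

Fix a small $P$ such that humps of length at most $2P$ stay below $W$ and satisfy the slope bound. Let $w^\circ$ be the periodic repetition of the hump of length $P$. The *cell* $I_j=[jP,(j+1)P]$ has its *valley* at $v_j=jP$ and its *crest* at $c_j=(j+\frac12)P$. Put

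$$\sigma=\operatorname{sign}(w^\circ)'',\qquad \rho=-\varphi'(w^\circ),\qquad \mathcal Lf=f''-J\sigma\gamma'(w^\circ)f .$$

Let $x_1\in(0,P/2)$ be the first switch. Define $\lambda$ and $\xi$ on $[0,P/2]$ by

$$\mathcal L\lambda=\rho,\quad\lambda(x_1)=\lambda'(P/2)=0;\qquad \mathcal L\xi=0,\quad\xi(x_1)=0,\quad\xi'(x_1)=1 .$$

The coefficient of $\mathcal L$ remains bounded as $P\to0$. Hence, for small $P$, these problems have unique solutions, with $\lambda=O(P^2)$, $\lambda''\ge\rho/2$ and $\frac12\le\xi'\le2$. In particular $\lambda'<0$ on $[0,P/2)$. After a further reduction of $P$ we have

$$\sigma\lambda=|\lambda|,\qquad J|\lambda|\le\tfrac12,\qquad |\xi|\le C|\lambda| . \tag{3}$$

Extend both functions evenly and periodically. In the sense of distributions,

$$\mathcal L\lambda=\rho-\mu\sum_j\delta_{v_j},\qquad \mathcal L\xi=b_0\sum_j\delta_{v_j}-b_1\sum_j\delta_{c_j}, \tag{4}$$

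where $\mu=-2\lambda'(0^+)>0$ and $b_0,b_1\in[1,4]$.

Let $0<\tau\le P/2$ and $\delta=M(P)-M(P-\tau)$, so that $c\tau\le\delta\le C\tau$. We consider instances made of whole cells, with $S\ge 2$ and

$$u(s)=\min\{M_j,\ \omega+J\gamma(\omega)\operatorname{dist}(s,P\mathbb Z)^2\},\qquad s\in I_j .$$

A cell is *standard*, *raised* or *lowered* according as $M_j$ equals $M(P)$, $M(P+\tau)$ or $M(P-\tau)$. The limit $u$ is continuous and takes values in $[\omega,W]$.

For a feasible $w$ with $T(w)<\infty$, put

$$d=w-w^\circ,\qquad g=J\gamma(w)-\sigma w''\ge0,\qquad B=\varphi(w)-\varphi(w^\circ)+\rho d\ge cd^2 .$$

The *excess* of cell $j$ is

$$E_j=\int_{I_j}\left(\tfrac12B+|\lambda|g\right)ds+\mu|d(v_j)| .$$

Fix a smooth probability density $\varrho$ supported in $(0,P/2)$. The *phase* of cell $j$ is

$$\theta_j=\int(\xi d'-\xi'd)(s)\,\varrho(s-v_j)\,ds .$$

Finally, let $T^\circ=\int_0^S\varphi(w^\circ)$.

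**Lemma 3.1** *The following statements hold.*

*(i) $T(w)\ge T^\circ+\sum_jE_j-C$.*

*(ii) $\theta_j^2\le CE_j$.*

*(iii) If one of the cells $i,\dots,j-1$ is lowered and none is raised, then $\theta_j\le\theta_i-\delta+C\sum_{k=i}^jE_k$.*

*Proof.* Let $B_\gamma=\gamma(w)-\gamma(w^\circ)-\gamma'(w^\circ)d$. This is $0$ in the smooth model and $B$ in the jerk model. By the definition of $g$,

$$\mathcal Ld=\sigma(JB_\gamma-g).$$

Multiply the first identity in (4) by $d$ and integrate by parts. The boundary terms are bounded and $d(v_j)\le0$. Therefore

$$T(w)-T^\circ=\int(B-\rho d)\ \ge\ \int\big(B-J|\lambda|B_\gamma+|\lambda|g\big)+\mu\sum_j|d(v_j)|-C,$$

and (i) follows from (3).

Integration by parts gives $\theta_j=-\int d\,(2\xi'\varrho+\xi\varrho')$, with $\varrho$ translated to cell $j$. Thus $\theta_j^2\le C\int_{I_j}d^2$, which proves (ii).

By (4), the derivative of $\xi d'-\xi'd$ is the measure

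$$\xi\sigma(JB_\gamma-g)\,ds-b_0\sum_k d(v_k)\delta_{v_k}+b_1\sum_k d(c_k)\delta_{c_k}.$$

By (3), the first two terms contribute at most $CE_k$ in cell $k$. Moreover, $d(c_k)\le0$ in a standard cell and $d(c_k)\le-\delta$ in a lowered one. Integrate from a point in the first half of $I_i$ to a point in the first half of $I_j$. Averaging over both points gives (iii). □

### 3.2 Proof of Theorem 2.1

Let $N=\lceil H/P\rceil$. The parameters $K\in\mathbb N$, $p\in(0,1)$ and $\tau$ will be chosen below. A *block* consists of the following cells, in order:

- one raised cell;
- $N$ standard cells, called *early*;
- $N$ further standard cells;
- one *test* cell, which is lowered with probability $p$ and standard otherwise;
- $KN$ standard cells, called *late*.

The random instance consists of $n$ independent blocks.

*The optimal time.* Start from $w^\circ$. In each block with a lowered test cell, replace the first $2N+2$ humps by humps of lengths $P+\tau,P,\dots,P,P-\tau$. Call the result $y$. Each replacement changes the travel time by $O(\tau^2)$.

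We have $y''\le J\gamma(\omega)$, and each valley has moved by at most $\tau$. By Taylor's formula,

$$y(s)\le\omega+J\gamma(\omega)\big(\operatorname{dist}(s,P\mathbb Z)^2+\tau^2\big).$$

Also $y\le M_j$ on $I_j$, except possibly on an initial piece of length $\tau$, where $y\le\omega+C\tau^2$. Hence $y\le u+C\tau^2$ on the modified cells. On the other cells $y=w^\circ\le u$.

Apply Lemma 2.1 to $\psi y$, with $\Gamma=\gamma(y)$ and

$$\eta(s)=C\tau^2\sum_{j\text{ modified}}\operatorname{sech}\kappa(s-v_j)+C\operatorname{sech}\kappa s+C\operatorname{sech}\kappa(S-s).$$

For large $C$, the profile $\psi y/(1+\eta)$ lies below both $u$ and $y$. It is feasible because $\gamma$ is nonincreasing. Its travel time exceeds that of $y$ by at most $C$, plus $C\tau^2$ for each modified cell. Thus

$$\mathbb E\,T^*\le T^\circ+C+npC_*N\delta^2, \tag{5}$$

where $C_*$ does not depend on $n,p,K,N,\tau$.

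*The planner.* We may assume that its travel times are finite. Consider one block and let $E$ be the sum of its excesses. Condition on the planner's randomness and on the previous blocks. Since $NP\ge H$, the phases of the early cells are then fixed.

If all of them are at least $\delta/3$, Lemma 3.1(ii) gives $E\ge c_*N\delta^2$. Otherwise some early phase is below $\delta/3$. If the test cell is then lowered, Lemma 3.1(iii) shows that either $E\ge c_*\delta$ or all late phases are at most $-\delta/3$. In the latter case $E\ge c_*KN\delta^2$. Consequently

$$\mathbb E\,E\ge c_*\min\{N\delta^2,\ p\delta,\ pKN\delta^2\},$$

where $c_*$ does not depend on $n,p,K,N,\tau$.

Choose $p\le c_*/(2C_*)$ and $K\ge2C_*/c_*$, independently of $H$. Choose $\tau$ so that $\delta=c_*/(2C_*N)$, which is possible for large $H$. Then $\mathbb E\,E\ge2pC_*N\delta^2$. By Lemma 3.1(i) and (5),

$$\mathbb E\,T(w)-\mathbb E\,T^*\ge npC_*N\delta^2-C\ge cn/N-C .$$

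Since $\mathbb E\,T^*\le CnN$, letting $n\to\infty$ shows that the loss is at least $c/N^2$.

For the last assertion, measure $w$ in units of $W_0$ and $s$ in units of $\sqrt{W_0/J}$. The rate bound becomes $1$ and the slope bound is at least $1$. Carry out the construction for $A=J=W=1$ and $\omega=\frac12$. The planner's actual slope bound enters only through the additive constant in Lemma 3.1(i), which plays no role as $n\to\infty$. □

## 4 A planner for the smooth model

By rescaling $s$, we assume $J=1$ in this section and the next.

### 4.1 Profiles generated by slopes

Let

$$k(x)=\begin{cases}x^2/4,&|x|\le2A,\\ A|x|-A^2,&|x|\ge2A,\end{cases}\qquad \Delta(x;m,n)=k(x+m+n)-\frac{m^2+n^2}2 .$$

Note that $|k'|\le A$, $0\le k''\le\frac12$, $(k')^2\le k$, and $k(x)\ge\min\{x^2/4,A|x|/2\}$. To any *slope field* $a:[0,S]\to[-A,A]$ we associate

$$z_a(q)=\sup_{n\in\mathbb R}\ \inf_{p\in[0,S]}\ \big\{\bar u(p)+\Delta(q-p;a(p),n)\big\}. \tag{6}$$

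This is a continuous counterpart of the procedure of [1] which places parabolas through points of the speed limit and then tightens the resulting bound. For $A=\infty$, part (i) below is the classical inequality of [18], and part (ii) is the regularization argument of [9].

**Lemma 4.1** *(i) If $|w'|\le A$ and $|w''|\le1$ between $p$ and $q$, then $w(q)\le w(p)+\Delta(q-p;w'(p),w'(q))$.*

*(ii) For every $a$ we have $z_a\le\bar u$, $|z_a'|\le A$ and $|z_a''|\le1$. The supremum in (6) is attained at $n=z_a'(q)$.*

*Proof.* (i) For $p<q$, integrate $w'(s)\le\min\{A,\ w'(p)+s-p,\ w'(q)+q-s\}$. The other case follows by reflection.

(ii) The first inequality follows from $\Delta(0;m,n)\le0$. The function

$$K(x)=\inf_p\{\bar u(p)-a(p)^2/2+k(x-p+a(p))\}$$

is $A$-Lipschitz, and $K(x)-x^2/4$ is concave. We have $z_a(q)=\max_x\{K(x)-(x-q)^2/2\}$. Thus $z_a$ is $A$-Lipschitz and $z_a+q^2/2$ is convex. Moreover,

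$$z_a(q)-q^2/2=\max_x\{K(x)-x^2/4-(x-2q)^2/4\}$$

is concave, since the maximand is jointly concave. Hence $z_a\in C^1$ and $|z_a''|\le1$. If $x$ is a maximizer at $q$, the parabola $K(x)-(x-\cdot)^2/2$ touches $z_a$ from below at $q$. Therefore $z_a'(q)=x-q$. □

In particular, $z_{w'}\ge w$ for every feasible $w$. Nothing is lost by optimizing over slope fields.

### 4.2 Tapered windows

Let $D=H/6$. The *transition zones* are the intervals $Z_j=[(2j-1)D,2jD]$, for those $j\ge1$ with $(2j+1)D\le S$. We define a partition of unity $\chi_0,\chi_1,\dots$ of class $C^1$. On $Z_j$ put

$$\chi_{j-1}=\cos^2\vartheta,\qquad\chi_j=\sin^2\vartheta,\qquad \vartheta(s)=\frac{\pi}{2D}\big(s-(2j-1)D\big).$$

Outside these zones one weight equals $1$. The *window* $\Omega_j$ consists of the points of $[0,S]$ within distance $D/2$ of the support of $\chi_j$.

> **Data:** an instance and a look-ahead $H$;
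> **foreach** window $\Omega_j$ **do**
>   let $w_j$ minimize $\int\chi_j\varphi(w)$ subject to (2) on $\Omega_j$;
> **end**
> set $a=\sum_j\chi_jw_j'$;
> **return** $z_a$;
>
> **Algorithm 1:** Planner for the smooth model.

Minimizers exist by the Arzelà–Ascoli theorem and Fatou's lemma. Ties are broken by a rule that depends only on the window problem. Every feasible profile is admissible in every window, so

$$\sum_j\int\chi_j\varphi(w_j)\le T^* . \tag{7}$$

Averaging overlapping horizons goes back to [11]. The choice of squares of Lipschitz functions as weights is borrowed from the IMS localization formula for Schrödinger operators [6]. The next result bounds the cost of blending the slopes at every single point.

**Proposition 4.1** *Let $D\ge CL$, $S\ge3D$, $\delta=W/D^2$ and $r=20L$. Let $w_j$ be arbitrary functions satisfying (2) on $\Omega_j$, and let $a=\sum_j\chi_jw_j'$. Then $z_a$ is feasible, $z_a(q)$ depends only on the values of $a$ and $\bar u$ within distance $r$ of $q$, and*

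$$\varphi(z_a)\le(1+C\delta)\sum_j\chi_j\varphi(w_j)\quad\text{on }[0,S]. \tag{8}$$

*Proof.* The assumption on $D$ lets us take $\delta$ small and $r\le D/8$. Suppose $0\le w\le W$ and $|w''|\le1$ on an interval of length at least $4\sqrt W$. Taylor's formula gives $|w'|\le2\sqrt W$ there. At distance at least $2\sqrt W$ from the ends, it also gives Glaeser's inequality [8]

$$(w')^2\le2w . \tag{9}$$

Furthermore, the lower bound on $k$ yields

$$\Delta(x;m,n)\ge4W\qquad\text{if }|x|\ge r\text{ and }|m|,|n|\le2\sqrt W . \tag{10}$$

Fix $q$. We bound $z_a(q)$ from below by choosing one $n$ in (6), with $|n|\le2\sqrt W$. By (10), only points with $|q-p|\le r$ have to be examined.

If $[q-r,q+r]$ meets no transition zone, then $a=w_j'$ on it for some $j$. The choice $n=w_j'(q)$ and Lemma 4.1(i) give $z_a(q)\ge w_j(q)$.

Otherwise the interval meets exactly one zone. Rename the two profiles involved $w_0,w_1$, and let $\chi=\sin^2\vartheta$ be the weight of $w_1$. Here $\vartheta$ is extended by constants outside the zone. Every mixture $w_t=(1-t)w_0+tw_1$, $t\in[0,1]$, satisfies (2) and (9) on $[q-r,q+r]$. Write

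$$y_t=w_t(q),\qquad n_t=w_t'(q),\qquad d=y_1-y_0,\qquad\beta=n_1-n_0,\qquad\eta=20\sqrt\delta .$$

If $\chi(q)(1-\chi(q))\ge(100\eta)^2$, let $\theta=\chi(q)$. Otherwise let $\theta$ be the element of $\{0,1\}$ nearest to $\chi(q)$. Put $\tau=\theta(1-\theta)$. In both cases

$$\eta\sqrt\tau\le\tau/100,\qquad \tau|d|\le\tau(y_0+y_1)\le y_\theta . \tag{11}$$

We claim that, for all $p$ with $|q-p|\le r$,

$$Z:=\bar u(p)+\Delta(q-p;a(p),n_\theta)\ \ge\ (1-C\delta)y_\theta-6\eta\sqrt\tau\,|d| . \tag{12}$$

Put $x=q-p$, $t=\chi(p)$, $\varepsilon=t-\theta$ and $\alpha=w_1'(p)-w_0'(p)$. Taylor's formula for $\sin^2$ gives

$$|\varepsilon|\le C(\sqrt\tau\,\zeta+\zeta^2),\qquad\zeta=(|x|+\sqrt W)/D . \tag{13}$$

By Lemma 4.1(i), the function

$$F(v)=\bar u(p)-y_v+\Delta(x;w_v'(p),n_v)$$

is nonnegative on $[0,1]$. It satisfies

$$F''=k''\cdot(\alpha+\beta)^2-\alpha^2-\beta^2\le-(\alpha-\beta)^2/2 . \tag{14}$$

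Finally, (9) gives

$$Z\ge k(x+a(p)+n_\theta)-y_\theta . \tag{15}$$

*Case 1: $|x|\ge4A$.* By (15), $Z\ge A|x|/4-y_\theta$. We may therefore assume $A|x|\le8y_\theta$. Then $A^2\le2y_\theta$, and so $A^2\zeta^2\le C\delta y_\theta$. In (14) we have $k''=0$, whence $F(\theta)\ge\tau\alpha^2/2$. Using $|\partial\Delta/\partial m|\le2A$, $|\alpha|\le2A$ and (13), we obtain

$$Z\ge y_\theta+\tau\alpha^2/2-2A|\varepsilon\alpha|\ge y_\theta-CA^2\zeta^2\ge(1-C\delta)y_\theta .$$

*Case 2: $12\sqrt W\le|x|<4A$.* Here $A>3\sqrt W$, and the argument of $k$ in (15) has modulus at least $8\sqrt W$. Thus $Z\ge12W-y_\theta\ge y_\theta$.

*Case 3: $|x|<12\sqrt W$.* Put

$$X=x+w_t'(p)+n_t,\qquad\Lambda_0=k'(X)-w_t'(p),\qquad\Lambda_1=k'(X)-n_t,$$

and write $F$ for $F(t)$. Since $\partial^2\Delta/\partial n^2\ge-1$,

$$Z\ge y_t+F-|\varepsilon\beta\Lambda_1|-\varepsilon^2\beta^2/2 . \tag{16}$$

By (9), $k(X)\le F+2y_t$. Using (9) again together with $(k')^2\le k$, we get

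$$\Lambda_1^2\le2F+8y_t,\qquad\beta^2\le4(y_0+y_1). \tag{17}$$

Suppose first that $\theta=0$; the case $\theta=1$ is symmetric. Then $\varepsilon=t\le C\delta$. Insert $|\beta\Lambda_1|\le\beta^2/8+2\Lambda_1^2$ and (17) into (16). For $t\le1/36$ this gives

$$Z\ge(1-16t)y_t-t(\tfrac12+2t)(y_0+y_1)\ge(1-18t)y_0 ,$$

which proves (12).

Suppose now that $0<\theta<1$. Then $|\vartheta(p)-\vartheta(q)|\le\eta$, so

$$|\varepsilon|\le2\eta\sqrt\tau+\eta^2\le3\eta\sqrt\tau\le0.03\,\tau .$$

It follows that $t(1-t)\ge\tau/2$, $y_t\le2y_\theta$ and $\varepsilon^2/\tau\le C\delta$. Nonnegativity of $F(\cdot)$ and (14) imply

$$|F'(t)|\le2F/\tau,\qquad(\alpha-\beta)^2\le8F/\tau .$$

We have $F'(t)=\Lambda_0\alpha+\Lambda_1\beta-d$. Also $\Lambda_0\Lambda_1\ge0$, because $|w_t'(p)-n_t|\le|x|$. The identity $(\Lambda_0+\Lambda_1)\beta=F'(t)+d-\Lambda_0(\alpha-\beta)$ therefore gives

$$|\Lambda_1\beta|\le|d|+|F'(t)|+|\Lambda_1||\alpha-\beta| .$$

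Hence

$$|\varepsilon\beta\Lambda_1|\le|\varepsilon d|+0.06F+\tfrac12F+4\varepsilon^2\Lambda_1^2/\tau\le|\varepsilon d|+F+C\delta y_\theta .$$

Moreover, $\varepsilon^2\beta^2\le C\delta y_\theta$ by (11) and (17), and $y_t\ge y_\theta-|\varepsilon d|$. Now (16) proves (12).

*Conclusion.* By (11), the right-hand side of (12) is nonnegative. Thus $z_a\ge0$, and $z_a$ is feasible. If $\theta\in\{0,1\}$, the weight of $w_\theta$ at $q$ is at least $1-C\delta$, and (8) follows.

Otherwise assume, by symmetry, that $\theta\le\frac12$. We may also assume $y_0,y_1>0$. With $g=|d|/y_\theta$, inequality (12) gives

$$\varphi(z_a(q))\le\varphi(y_\theta)\,(1+C\delta+6\eta\sqrt\tau\,g).$$

The function $f(v)=v^{-1/2}-1+(v-1)/2$ satisfies

$$f(v)\ge\frac{(\sqrt v-1)^2}2\ge\frac{(v-1)^2}{4(2+|v-1|)} .$$

Since $|y_1/y_\theta-1|\ge g/2$, we obtain

$$\frac{(1-\theta)\varphi(y_0)+\theta\varphi(y_1)}{\varphi(y_\theta)}-1\ \ge\ \theta f(y_1/y_\theta)\ \ge\ \frac{\tau g^2}{8(4+g)} .$$

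For $g\ge4$ the last expression is at least $\tau g/16\ge6\eta\sqrt\tau g$. For $g\le4$ it is at least $\tau g^2/64\ge6\eta\sqrt\tau g-C\delta$. This proves (8).

Finally, feasibility gives $|z_a'|\le2\sqrt W$. By Lemma 4.1(ii), the supremum in (6) can be restricted to $|n|\le2\sqrt W$. The term $p=q$ is at most $W$, so (10) allows us to discard all points with $|q-p|>r$. □

*Proof of Theorem 2.2.* If $S<3D$, there is a single window and the output is optimal. Otherwise (7) and (8) give $T(z_a)\le(1+CW/D^2)T^*$.

The values of $a$ on $[0,q+2D]$ involve only windows with $(2j+3)D\le q+6D$. The problems on these windows are the same for all instances longer than $q+6D$ whose limits agree up to that point. Since $r\le 2D$, the look-ahead is $6D=H$. □

## 5 Local search over slopes

The local search of [1] moves many parabolas simultaneously, and its neighborhoods have exponential size. We now determine, for the smooth model, what can be achieved by moving only nearby ones. Call a feasible $w$ with finite travel time *$H$-stable* if $T(z_a)\ge T(w)$ for every slope field $a$ that differs from $w'$ only on an interval of length $H$.

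**Theorem 5.1** *(i) For $H\ge CL$, every $H$-stable profile satisfies $T(w)\le(1+CW/(JH^2))T^*$, with $C$ absolute.*

*(ii) For fixed $A,J,\omega,W$ and all large $H$, some $\omega$-instance has an $H$-stable profile with $T(w)\ge(1+c/H^2)T^*$.*

*Proof.* (i) If $S<3D$, all slope fields are allowed and $w$ is optimal. Otherwise let $\hat w$ be feasible with finite time, and fix $j$. Apply Proposition 4.1 with $w_j=\hat w$ and $w_i=w$ for $i\ne j$. Outside $\Omega_j$ we have $z_a\ge w$, by Lemma 4.1(i) and (10). Stability and (8) give

$$0\le\int\chi_j\big(\varphi(\hat w)-\varphi(w)\big)+C\delta\int_{\Omega_j}\big(\varphi(\hat w)+\varphi(w)\big).$$

Summing over $j$ yields $T(w)-T(\hat w)\le C\delta(T(w)+T(\hat w))$, which proves (i).

(ii) We use $w^\circ$, $\rho$ and $\lambda$ from Section 3, and put $l=P/4$ and $M=M(P)$. A *trough* is the part of $w^\circ$ between two consecutive crests. Let $r'=4A+W/A$ and $H'=H+2r'$.

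The profile $w$ is symmetric about $S/2$. It first rises from $0$ to $M$ according to $w'=\min\{A,\sqrt{2(M-w)}\}$. It then cruises at $M$ for a distance larger than $H'$, and follows $n$ troughs up to $S/2$.

The limit equals $M$ except at one point in each trough, where it equals $w$. This point lies at distance $\varepsilon=c/H$ from the valley, on the side facing $S/2$.

First, $z_{w'}=w$. Indeed, every feasible $z$ lies below $w$ on the cruises. The same holds on the two ramps, by Glaeser's argument applied to $M-z$. Suppose in addition that $z\ge w$. Then $z-w$ vanishes with its derivative at the exceptional points. It is concave on the convex arcs of $w$, so it vanishes on them. It is convex on the remaining arcs, and vanishes at the crests, so it is zero there too.

Next, $\Delta(x;m,n)\ge A|x|-4A^2$ for $|m|,|n|\le A$. A change of slopes therefore affects (6) only within distance $r'$. It suffices to show that $w$ cannot be improved within an interval $I$ of length $H'$. This is clear if $I$ meets no trough.

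Otherwise we construct a continuous $\Lambda$ on $I$ such that $\Lambda w''=|\Lambda|$ and such that $m=-\varphi'(w)-\Lambda''$ is a nonnegative measure carried by $\{w=u\}$. For a feasible $z$ equal to $w$ outside $I$, convexity then gives

$$T(z)-T(w)\ge-\int\Lambda(z''-w'')-\int(z-w)\,dm\ge0 .$$

Continue $\lambda$ from $[0,2l]$ to $[-l,2l]$ as a solution of $\lambda''=\rho$. Put $\lambda_t(x)=\lambda(x)+t(x-l)$ and $\bar t=-\lambda(2l)/l>0$. For $0\le t\le\bar t$, strict convexity shows that $\lambda_t$ is positive and decreasing on $[-l,l)$ and nonpositive on $[l,2l]$. Also $\lambda_t'(2l)=t\ge0$.

On a trough in the first half of the path, with its valley at $x=0$, let

$$\Lambda(x)=\lambda_{t'}(-x)\ \text{ for }x\le\varepsilon,\qquad \Lambda(x)=\lambda_t(x)\ \text{ for }x\ge\varepsilon .$$

Continuity at $\varepsilon$ determines $t$ from $t'$ and gives $0\le t'-t\le C\varepsilon$. Start with $t'=\bar t$ in the first trough that meets $I$. Use the $t$ of each trough as the $t'$ of the next. For small $c$ the parameters remain in $[0,\bar t]$. On a cruise put $\Lambda=0$, which matches $\lambda_{\bar t}(2l)=0$. All kinks of $\Lambda$ are concave and occur where $w=u$, as required. The second half is treated by reflection. If $I$ contains $S/2$, we first enlarge it to a symmetric interval. Thus $w$ is $H$-stable.

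Now move every trough by $2\varepsilon$ toward $S/2$, lengthen the cruises, and join the two central valleys by a hump of length $P-4\varepsilon$. The resulting $\tilde w$ is feasible, because its values at the exceptional points are unchanged. We have $T(\tilde w)\le T(w)+C\varepsilon$ and $\int(\tilde w-w)^2\ge cn\varepsilon^2$. By strong convexity,

$$T^*\le T\big((w+\tilde w)/2\big)\le T(w)+C\varepsilon-cn\varepsilon^2 .$$

For large $n$ we have $T(w)\le Cn$, and (ii) follows. □

## 6 A planner for the jerk model

A mixture of two jerk-feasible profiles may violate the jerk bound. The violation can be as large as the gain in travel time that convexity of $\varphi$ provides. We will show that a violation can be charged at a rate strictly below one, so that part of this gain remains.

### 6.1 An exact penalty with weight below one

A *relaxed profile* has finite travel time and satisfies (2), except possibly for the last constraint. Its violation is $V(y)=(|y''|/J-\varphi(y))_+$. The convex functional

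$$T(y)+\int V(y)=\int\max\{\varphi(y),|y''|/J\}$$

is the continuous form of the relaxation introduced in [3]. The exactness results of [2, 3] concern discretized problems. We need a continuous statement with a uniform margin.

**Proposition 6.1** *Let $b=1-\frac1{11}\sqrt{\omega/W}$. Every $\omega$-instance has an optimal profile $w^*$, and every relaxed profile $y$ satisfies*

$$T^*\le T(y)+b\int V(y). \tag{18}$$

*If $S\ge2$, then $w^*$ can be chosen with $w^*\ge c_0\psi$, where $c_0>0$ depends only on $A,J,\omega,W$.*

*Proof.* Replace $u$ by its greatest $A$-Lipschitz minorant. This preserves the relaxed profiles and the bound $u\ge\omega$.

*Step 1: a regularized problem.* For $0<\varepsilon<1$ and $K\ge1$, put

$$\varphi_\varepsilon(z)=\varphi(z+\varepsilon),\qquad N(m)=\varepsilon^{-1}(|m|-A)_+^4,\qquad F(t,q)=(1-b)t+b\max\{t,|q|\}.$$

On the Sobolev space $\mathcal X$ of functions with $z''\in L^2$ and $z(0)=z(S)=0$, consider

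$$\Psi(z)=\int\Big[F\big(\varphi_\varepsilon(z),z''/J\big)+(|z''|/J-K)_+^2+N(z')+\varepsilon^{-1}(z-u)_+^2\Big].$$

This functional is convex, coercive and lower semicontinuous. Let $z$ be a minimizer.

The functional $\Psi-(1-b)\int\varphi_\varepsilon$ is convex and nonnegative. Compare $z$ with $(1-t)z$ and let $t\downarrow0$. Monotone convergence gives

$$(1-b)\int\varphi_\varepsilon'(z)z\le\Psi(0).$$

Hence $\int(z+\varepsilon)^{-3/2}$ is bounded independently of $K$. So is $\|z'\|_{L^4}$, and with it the $\frac34$-Hölder constant of $z$. Since $\frac34\cdot\frac32>1$, the function $z+\varepsilon$ has a positive lower bound independent of $K$. We fix $K$ so large that $\varphi_\varepsilon(z)<K$.

Comparison with a small multiple of $s(S-s)$ bounds $\Psi(z)$ independently of $\varepsilon$. Thus $(|z'|-A)_+\to0$ in $L^4$ as $\varepsilon\to0$. By equicontinuity, $(z-u)_+\to0$ uniformly. We take $\varepsilon$ so small that $z+\varepsilon\le2W$ and $\int(|z'|-A)_+^4\le1$.

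*Step 2: optimality conditions.* The subgradients of a finite continuous convex integral functional on $L^2$ are the $L^2$ selections of the pointwise subdifferential [16]. We apply this to the first two terms of $\Psi$, regarded as a functional of $(\varphi_\varepsilon(z),z''/J)$. The remaining terms are differentiable. Put

$$\rho=-\varphi_\varepsilon'(z),\qquad\nu=N'(z'),\qquad\mu=2\varepsilon^{-1}(z-u)_+ .$$

We obtain a function $\Lambda$ such that, with $\eta=1-\min\{|\Lambda|,b\}$,

$$\int\big[\Lambda\zeta''/J+\nu\zeta'+(\mu-\eta\rho)\zeta\big]=0\qquad\text{for all }\zeta\in\mathcal X, \tag{19}$$

and, almost everywhere,

$$\Lambda\ne0\ \Rightarrow\ z''\operatorname{sign}\Lambda\ge J\varphi_\varepsilon(z),\qquad\quad|\Lambda|<b\ \Rightarrow\ |z''|\le J\varphi_\varepsilon(z). \tag{20}$$

By (19), $\Lambda\in C^1$ and $\Lambda(0)=\Lambda(S)=0$. The function $Q=\Lambda'/J-\nu$ satisfies $Q'=\eta\rho-\mu$.

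*Step 3: $\Lambda\ge e^{-2}-1$.* Suppose that $\Lambda$ has a negative minimum at $s_0$. After a reflection we may assume $z'(s_0)\le0$. Let $s_1=s_0+l$ be the next zero of $\Lambda$.

By (20), $y=z+\varepsilon$ is concave and decreasing on $[s_0,s_1]$. With $y_0=y(s_0)$, positivity of $y$ gives

$$y(s)\ge y_0(s_1-s)/l,\qquad y_0^{3/2}\ge Jl^2/2 .$$

Therefore

$$J\int_{s_0}^{s_1}(s_1-s)\rho\,ds\le Jl^2y_0^{-3/2}\le2 .$$

On this interval $\nu$ is nonincreasing, and $\Lambda'(s_0)=0$. Hence $\Lambda'(s)\le J\int_{s_0}^s\eta\rho$. Since $\eta=\max\{1+\Lambda,1-b\}$ there,

$$\eta(s)\le\eta(s_0)+J\int_{s_0}^s(s_1-x)\rho\eta\,dx .$$

Gronwall's inequality gives $1=\eta(s_1)\le e^2\eta(s_0)$. As $1-b<e^{-2}$, we conclude that $1+\Lambda(s_0)\ge e^{-2}$.

*Step 4: $\Lambda<b$.* Suppose that the maximum of $\Lambda$, attained at $s_0$, is at least $b$. Near $s_0$ the function $z$ is strictly convex and $\nu$ is nondecreasing. If $z(s_0)<u(s_0)$, then $\mu=0$ nearby and $\Lambda'$ is strictly increasing. This is impossible at a maximum, so $z(s_0)\ge\omega$.

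After a reflection assume $z'(s_0)\ge0$. Let $s_2$ be the first zero of $z'$ after $s_0$, which exists because $z(S)=0$. By (20), $\Lambda(s_2)\le0$. Let $s_1$ be the last point of $[s_0,s_2]$ with $\Lambda=b$. Then $\Lambda'(s_1)\le0$, and $|\Lambda|<b$ on $(s_1,s_2]$ by Step 3. On $[s_1,s_2]$ consider

$$\mathcal H=(1-|\Lambda|)\varphi_\varepsilon(z)+N(z')+Qz' .$$

By (20), $\Lambda'z''/J=|\Lambda|'\varphi_\varepsilon(z)$ almost everywhere on this interval. Differentiation therefore gives $\mathcal H'=-\mu z'\le0$. At $s_1$, convexity of $N$ gives

$$N(z')+Qz'=N(z')-N'(z')z'+\Lambda'z'/J\le0 .$$

Since $z(s_1)\ge\omega$ and $z'(s_2)=0$, we obtain

$$(1-b)\varphi(\omega)\ge\mathcal H(s_1)\ge\mathcal H(s_2)\ge e^{-2}\varphi(2W).$$

This contradicts the choice of $b$, because $\sqrt2\,e^2<11$.

Thus $|\Lambda|<b$ everywhere, and $|z''|\le J\varphi_\varepsilon(z)$ by (20). The term containing $K$ is inactive, and $(\eta,\Lambda)$ is a subgradient of $F$. Identity (19) extends to test functions with $\zeta''\in L^1$. Taking $\zeta=y-z$ for a relaxed $y$, and using convexity and $\varphi_\varepsilon\le\varphi$, we get

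$$\int\varphi_\varepsilon(z)\le\int F\big(\varphi_\varepsilon(y),y''/J\big)\le T(y)+b\int V(y). \tag{21}$$

*Step 5: passage to the limit.* On an interval of length $l$ where $|z'|\ge a>0$, we have $\int\varphi_\varepsilon(z)\le2\sqrt{l/a}$. If $z'$ changes by $4a$ over a length $l$, then it changes by $a$ on a subinterval where $|z'|\ge a$. Hence $a^3\le4J^2l$. So $z'$ is $\frac13$-Hölder, with a constant depending only on $J$.

Along a sequence $\varepsilon\to0$, the minimizers converge in $C^1$ to some $w^*$ with $0\le w^*\le\bar u$ and $|(w^*)'|\le A$. By Fatou's lemma, (21) holds with $T(w^*)$ on the left.

On compact intervals where $(w^*)'\ne0$, the functions $\varphi_\varepsilon(z)$ are uniformly integrable. On such intervals we obtain

$$|(w^*)'(s')-(w^*)'(s)|\le J\int_s^{s'}\varphi(w^*).$$

This extends to all intervals by continuity, after cutting at the first and last zero of $(w^*)'$. Thus $w^*$ is feasible, it is optimal, and (18) holds.

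*Step 6: the lower bound.* Let $g=c\psi$, with $c$ so small that $g\le\omega$ and $|g'|\le A/2$. Fix $x\in[0,S]$. Let $\theta(s)=\operatorname{sech}\kappa'(s-x)$, where $\kappa'>0$ satisfies $\kappa'(2W+1)\le A/2$. Use $\zeta=\theta(g-z)$ in (19).

We have $\mu\zeta\le0$. Also $\nu\zeta'\le0$, since $\nu\ne0$ only where $|z'|>A$. Finally, $\Lambda z''\ge0$ implies $\Lambda\zeta''\le C\theta(1+|z'|)$. Hence

$$\int\eta\rho\theta(g-z)\le C .$$

Where $z>g$ we have $\rho\cdot(z-g)\le\varphi(g)/2$, and $\int\theta\varphi(g)\le C$. Since $\eta\ge1-b$, it follows that $\int\rho\theta(g-z)_+\le C$. Pass to the limit, and treat the sets $\{w^*\le g/2\}$ and $\{w^*>g/2\}$ separately. This gives

$$\int_{|s-x|\le1}\psi\,(w^*)^{-3/2}\,ds\le C . \tag{22}$$

Let $a=(w^*)'(0)$. By Step 5, $w^*(s)\le as+Cs^{4/3}$. The integral $\int_0^1s(as+Cs^{4/3})^{-3/2}ds$ tends to infinity as $a\to0$. Thus (22) gives $a\ge c$, and $w^*\ge cs$ on a fixed neighborhood of $0$. The same argument applies at $S$. At the remaining points, (22) and the Lipschitz bound give $w^*\ge c$. □

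### 6.2 A local repair procedure

**Lemma 6.1** *Let $D$ be large and $S\ge3D$. Let $m\in C^1$ satisfy $c_0\psi\le m\le\bar u$ and $|m'|\le2A$. Let $\Gamma\ge\varphi(W)$ and $h\ge0$ be integrable. Let $g$ be absolutely continuous, equal to $m'$ within distance $1$ of $0$ and $S$, and such that*

$$|g|\le A,\qquad|g-m'|\le h,\qquad|g'|\le J\Gamma+h .$$

*Then there is a relaxed profile $z\le m$ with $|z''|\le J\Gamma$ and*

$$T(z)\le T(m)+C\int h+CS/D^2 .$$

*The value $z(s)$ depends only on the data within distance $2D$ of $s$.*

*Proof.* First tighten the slope by setting

$$\hat g(s)=\min_x\Big\{g(x)+J\Big|\int_x^s\Gamma\Big|\Big\}.$$

Only points with $|x-s|\le R:=2A\sqrt W/J$ matter. We have $|\hat g|\le A$, $|\hat g'|\le J\Gamma$ and $0\le g-\hat g\le\int_{s-R}^{s+R}h$, where $h$ is extended by zero.

Extend $f=\hat g-m'$ evenly across $0$ and $S$. Let $\varrho$ be a smooth even probability density supported in $[-1,1]$. The function $\Theta(x)=\mathbf 1_{x>0}-\int_{-\infty}^x\varrho$ is odd and supported in $[-1,1]$. Hence $v=\Theta*f$ vanishes at $0$ and $S$, and

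$$(m+v)'=\hat g-\varrho*f .$$

For integers $i$ let $h_i=\min\{1,\int_{i-R-3}^{i+R+3}h\}$. Since $|f|\le3A$, for $i=\lfloor s\rfloor$ the quantities $|v|$, $|\varrho*f|$ and $|\varrho'*f|$ are at most $Ch_i$ at $s$. Within distance $1$ of an end we have $f=\hat g-g$, so $|v'|\le Ch_i$ between $s$ and that end. Thus $|v|\le Ch_i\psi$ everywhere.

Let $k_D(x)$ be $\operatorname{sech}(\kappa x)$ multiplied by a fixed smooth cutoff in $x/D$, which equals $1$ for $|x|\le D/2$ and $0$ for $|x|\ge D$. Put

$$\eta_0(s)=D^{-2}+C\sum_ih_ik_D(s-i).$$

The cutoff contributes $O(De^{-\kappa D/2})$ to $\eta_0'$ and $\eta_0''$. For large $D$ this is below $\kappa D^{-2}$, so $\eta_0$ is slow. For large $C$ we also have $|v|\le\eta_0\psi$. The function $y=m+v+\eta_0\psi$ then satisfies

$$m\le y\le(1+C\eta_0)m,\qquad|y'|\le A+C\eta_0,\qquad|y''|\le J\Gamma+C\eta_0 .$$

Apply Lemma 2.1 with $\eta$ a large constant multiple of $\eta_0$. The resulting $z$ obeys the derivative bounds, and $m/(1+\eta)\le z\le m$. Finally,

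$$T(z)-T(m)\le C\int\eta\,\psi^{-1/2}\le CS/D^2+C\sum_ih_i\le CS/D^2+C\int h .$$

All operations together have range at most $D+R+3\le2D$. □

### 6.3 Proof of Theorem 2.3

Let $D=H/6$. If $S<3D$, the planner returns a minimizer of the convex relaxation. By Proposition 6.1 a minimizer exists, and every minimizer is feasible and optimal.

Otherwise we use the windows of Section 4.2. On $\Omega_j$ solve the convex problem

$$\min\int\chi_j\max\{\varphi(w),|w''|/J\}\qquad\text{subject to}\quad c_0\psi\le w\le\bar u,\quad|w'|\le A,$$

to within an additive error $1/D$, by a rule that depends only on this problem. Call the result $w_j$, and put

$$m=\sum_j\chi_jw_j,\qquad\Gamma=\sum_j\chi_j\max\{\varphi(w_j),|w_j''|/J\},\qquad E=\Gamma-\varphi(m)\ge0 .$$

The profile $w^*$ is admissible in every window, and there are at most $S/D$ windows. Hence

$$T(m)+\int E\le T^*+S/D^2 . \tag{23}$$

Let $f_0=\sum_j\chi_j'w_j$. This function vanishes outside the transition zones. On $Z_j$ we have

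$$f_0=\chi_j'(w_j-w_{j-1}),\qquad(\chi_j')^2=\frac{\pi^2}{D^2}\chi_j(1-\chi_j).$$

Strong convexity of $\varphi$ gives $E\ge c\,\chi_j(1-\chi_j)(w_j-w_{j-1})^2$ there. Thus

$$|f_0|\le C\sqrt E/D . \tag{24}$$

Let $g$ be the projection of $\sum_j\chi_jw_j'-f_0$ onto $[-A,A]$. Before projection, this function has derivative $\sum_j\chi_jw_j''-\sum_j\chi_j''w_j$. Therefore

$$|g-m'|\le2|f_0|,\qquad|g'|\le J\Gamma+C/D^2 .$$

For large $D$ we also have $|m'|\le2A$, and $g=m'$ near the ends. We now apply Lemma 6.1 twice.

The first application serves only for the analysis. Take the above $\Gamma$ and $h=2|f_0|+C/D^2$. We obtain a relaxed profile $z_1\le m$ with $V(z_1)\le\Gamma-\varphi(m)=E$. By (18) and (24),

$$T^*\le T(m)+b\int E+\frac CD\int\sqrt E+\frac{CS}{D^2}.$$

Combining this with (23) and the Cauchy–Schwarz inequality gives

$$(1-b)\int E\le\frac CD\Big(S\int E\Big)^{1/2}+\frac{CS}{D^2}.$$

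Since $b<1$, we conclude that $\int E\le CS/D^2$. By (24), also $\int|f_0|\le CS/D^2$.

The second application produces the output. Take $\varphi(m)$ in place of $\Gamma$, and $h=2|f_0|+C/D^2+JE$. The resulting $z\le m$ satisfies $|z''|\le J\varphi(m)\le J\varphi(z)$, so it is feasible. By (23),

$$T(z)\le T(m)+CS/D^2\le T^*+CS/D^2\le(1+C/H^2)\,T^*,$$

where the last step uses $T^*\ge S/\sqrt W$.

The value $z(q)$ uses the blended data only on $[0,q+2D]$. As in the proof of Theorem 2.2, the look-ahead is $6D=H$. □

## 7 Conclusions and future work

A bound on the acceleration rate changes how far information must travel in time-optimal velocity planning. Without it, one braking distance suffices. With it, for constant bounds and speed limits in a fixed positive range, the best worst-case loss with look-ahead $H$ is of order $H^{-2}$. This holds for the convex model of [1] and for the nonconvex tangential jerk model. In the convex model, local search on intervals of length $H$ has a worst-case error of the same order.

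The results concern the continuous problems, and the constants have not been optimized. Theorem 5.1 does not decide the convergence of the particular search in [1], whose moves are not confined to an interval. The exact dependence of the loss on the parameters remains open when $A^2\ll JW$. Other open cases are position-dependent bounds, per-axis jerk bounds, and bounds on higher derivatives.
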